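\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{hypothesis}{Assumption}[section]
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{The maximal number of descents of ridgeless regression\\ for data with a block variance profile}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
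When the predictors of a linear model have a variance profile, the risk of the minimum norm least-squares estimator may have several peaks as a function of the aspect ratio. We ask how many peaks can be produced by a profile with $K\times M$ blocks, that is, by a mixture of $K$ classes with $M$ groups of features. Known examples suggest one peak per class or per group. We show that the answer is governed instead by $\binom{K+M-1}{K}$. The maximal number of peaks has exact order $M^K$ for fixed $K$, and $K^{M-1}$ for fixed $M\geq2$. For $K=M$ it lies between $2^{K-2}$ and $4^{K+o(K)}$. The upper bound counts all local maxima, while the lower bounds hold for peaks that exceed the neighbouring valleys by any prescribed factor. The proofs express the risk through an electrical network whose conductances move along an algebraic curve. We also show that exponentially many pronounced peaks require a doubly exponential range of variances.
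\end{abstract}

\section{Introduction}

For isotropic iid data, the predictive risk of the minimum norm least-squares estimator has a single peak, located where the sample size $n$ equals the dimension $p$ \cite{HMRT22}. Bigot, Dabo and Male \cite{BDM24} computed this risk for independent predictors with a variance profile, a setting which includes mixtures of $K$ classes with diagonal covariances. They observed numerically a triple descent for profiles with $2\times2$ and $3\times3$ blocks, and a quadruple descent for a polynomial profile. These experiments lead to the question studied here: \emph{how many descents can a profile with a given number of blocks produce?}

We keep the model of \cite{BDM24}. One observes
$$
Y_n=X_n\beta_\ast+e_n,\qquad X_n=\Upsilon_n\circ Z_n\in\RR^{n\times p},
$$
where $\circ$ is the entrywise product, $\Upsilon_n=(\gamma_{ab})$ is deterministic, and the noise $e_n$ is centered with covariance $\sigma^2I_n$. The ridge estimator is $\hat\theta_\lambda=(X_n^\top X_n+n\lambda I_p)^{-1}X_n^\top Y_n$, and its limit $\hat\theta_0$ as $\lambda\to0$ is the minimum norm estimator. For a new observation $\tilde y=\tilde x^\top\beta_\ast+\tilde e$, with the same noise level and $\EE[\tilde x\tilde x^\top]=\widetilde S_p$, the predictive risk is
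$$
\hat r_\lambda(X_n)=\EE\big[(\tilde y-\tilde x^\top\hat\theta_\lambda)^2\,\big|\,X_n\big].
$$
The constants $\alpha,\sigma>0$ are fixed throughout, and we make the following assumptions.

\begin{hypothesis}\label{h1}
The variables $\beta_\ast,Z_n,e_n,\tilde x,\tilde e$ are independent, $\EE[\beta_\ast]=0$ and $\EE[\beta_\ast\beta_\ast^\top]=\frac{\alpha^2}{p}I_p$. The entries of $Z_n$ are iid from a fixed law with mean zero, variance one and finite moments of all orders.
\end{hypothesis}

\begin{hypothesis}\label{h2}
The rows of $X_n$ are divided into $K$ classes with limiting proportions $\pi_1,\dots,\pi_K>0$, and its columns into $M$ groups with limiting proportions $\rho_1,\dots,\rho_M>0$. If row $a$ is in class $i$ and column $b$ is in group $j$, then $\gamma_{ab}^2=s_{ij}>0$. The average variance is $\sum_{i,j}\pi_i\rho_js_{ij}=1$.
\end{hypothesis}

\begin{hypothesis}\label{h3}
The test point has the covariance of the training mixture: $\widetilde S_p$ is diagonal, with entries $\tilde s_j=\sum_i\pi_is_{ij}$ on group $j$.
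\end{hypothesis}

We call $(\pi,\rho,s)$ a \emph{$K\times M$ profile}. When $n/p\to t\in(0,1)$, the risk $\hat r_0(X_n)$ converges to an analytic function $r(t)$, see Proposition~\ref{prop:risk}. We define
$$
P(K,M)=\sup_{K\times M\text{ profiles}}\#\{\text{strict local maxima of $r$ in }(0,1)\}.
$$
The classical peak at $t=1$ is not counted, so that double descent corresponds to no local maximum and triple descent to one. The range $t>1$ can be ignored. Indeed, once $X_n$ has rank $p$, the risk is $\sigma^2+\sigma^2\Tr[\widetilde S_p(X_n^\top X_n)^{-1}]$, which decreases when rows are added.

\subsection{Main contributions}

Our first contribution is the upper bound
$$
P(K,M)\leq3\big(\min(K,M)+1\big)\binom{K+M-1}{K}.
$$
For iid data ($K=1$), it is linear in the number of distinct variances.

The second and main contribution is that the much larger values allowed for $K\geq2$ do occur. We prove that
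$$
P(K,M)\asymp M^K\quad(K\text{ fixed}),\qquad P(K,M)\asymp K^{M-1}\quad(M\geq2\text{ fixed}),\qquad P(K,K)\geq2^{K-2}.
$$
Moreover, $\log P(K,M)$ and $\log\binom{K+M-1}{K}$ agree up to absolute constant factors for all $K,M\geq4$. Thus two classes already allow quadratically many peaks, and a $12\times12$ profile can have more than a thousand. These peaks can be made to exceed the neighbouring valleys by any prescribed factor, whatever the signal-to-noise ratio.

As a third contribution, we bound the total variation of $\log r$ in terms of the range of the variances. Our constructions use extremely unequal variances, and this bound shows that an exponential number of pronounced peaks cannot be obtained otherwise.

\subsection{Organisation of the paper}

Section~\ref{sec:related} discusses earlier work and the ideas that we borrow. The results are stated in Section~\ref{sec:main}. Section~\ref{sec:example} displays a profile with exponentially many peaks, and Section~\ref{sec:conc} lists open questions. The proofs are gathered in the Appendix.

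\section{Related works}\label{sec:related}

\subsection{Multiple descent in linear regression}

For iid data, additional peaks appear when the eigenvalues of the covariance lie on well separated scales, with one peak for each scale \cite{NVKM21,MG21,BM22}. In \cite{CMBK21}, ascents and descents are prescribed in finite dimension by choosing the law of each new feature. In \cite{MYC24}, $K$ types of random features produce a $(K+1)$-fold descent.

The works closest to ours concern heterogeneous data. Huang, Ye, Laha and Austern \cite{HYLA26} allow the profile to have zero entries, and they locate the divergences of the risk through the Dulmage--Mendelsohn decomposition of its support. Our profiles have full support. Their risk is therefore finite away from $t=1$, and the peaks that we count come from the relative sizes of the entries. Moisescu-Pareja and Dohmatob \cite{MD26} obtain $K$ peaks from $K$ classes with proportional covariances in a linear random feature model. To our knowledge, neither a general upper bound nor an example with more than linearly many peaks was available for block profiles.

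\subsection{The Dyson equation and matrix scaling}

From random matrix theory we use the deterministic equivalents of \cite{BDM24}, which build on \cite{HLN07}, and the spectral gap proved in \cite{AEK17}. The link between the Dyson equation at the origin and Sinkhorn's scaling problem \cite{Sin67} is known, see \cite{AjEK19}. So is the convergence of entropic problems to linear programs \cite{CSM94}. The algebraic degree of a scaling problem is bounded by the degree of the underlying toric variety \cite{ABB19}, and the corresponding binomial coefficient appears in the study of Sinkhorn limits in \cite{RW24}. We apply the same principle to the curve obtained by varying the aspect ratio.

\subsection{Exponential examples in parametric optimization}

Zadeh \cite{Zad73} constructed networks in which a minimum cost flow changes its structure exponentially many times as the amount of flow grows, see also \cite{DS18}. This is the idea behind our bound for $K=M$. We implement it by iterating a tent map, as in \cite{Tel16}. A related phenomenon in statistics is the exponential number of kinks of the Lasso path \cite{MY12}. A change of structure in a flow need not be visible in the risk, and part of our work is to turn each one into a peak. The exact exponents $K$ and $M-1$ come from a different construction.

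\section{Main results}\label{sec:main}

\subsection{The ridgeless risk as a function of a network}

It is convenient to drop the normalizations and to add a row with index $0$. A \emph{$K\times M$ array} consists of positive weights $(\pi_i)_{1\leq i\leq K}$ and $(\rho_j)_{1\leq j\leq M}$, and of a positive matrix $(s_{ij})_{0\leq i\leq K,\,1\leq j\leq M}$. A profile is seen as an array by setting $s_{0j}=1$. We write $\pi(A)=\sum_{i\in A}\pi_i$, we let $|\pi|$ be the total weight, and similarly for $\rho$. For $0<t<t_{\max}=|\rho|/|\pi|$, consider the equation in $y\in\RR^K$
\begin{equation}\label{eq:dyson}
\nabla\Phi(y)=t\pi,\qquad\text{where}\quad\Phi(y)=\sum_{j=1}^M\rho_j\log\sum_{i=0}^Ks_{ij}e^{y_i}\quad\text{and}\quad y_0=0.
\end{equation}
To its solution we associate
$$
x_i=e^{y_i},\qquad f_{ij}=\frac{\rho_js_{ij}x_i}{\sum_{k=0}^Ks_{kj}x_k},\qquad H=\nabla^2\Phi(y),\qquad G=H^{-1}.
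$$
Equation \eqref{eq:dyson} says that $f$, which is obtained by scaling the rows and columns of $s$, has margins
\begin{equation}\label{eq:margins}
\sum_{i=0}^Kf_{ij}=\rho_j,\qquad\sum_{j}f_{ij}=t\pi_i\quad(i\geq1),\qquad\sum_jf_{0j}=|\rho|-t|\pi|.
\end{equation}

\begin{lemma}\label{lem:basic}
Equation \eqref{eq:dyson} has a unique solution, which is analytic in $t$. The matrix $H$ is positive definite, the entries of $G$ are positive, and for $\xi\in\RR^K$, with $\xi_0=0$,
\begin{equation}\label{eq:energy}
\xi^\top H\xi=\min_{\zeta\in\RR^M}\sum_{i=0}^K\sum_{j=1}^Mf_{ij}(\xi_i-\zeta_j)^2.
\end{equation}
\end{lemma}

We shall use the two functions
$$
R(t)=G_{11}\qquad\text{and}\qquad W(t)=\sum_{i,k=1}^K\pi_i^2\,\frac{x_k}{x_i}\,G_{ik}.
$$
Since $1/R=\min\{\xi^\top H\xi:\xi_1=1\}$, the number $R$ is the effective resistance between rows $1$ and $0$ in the bipartite network with conductances $f_{ij}$. The next statement rewrites the ridgeless formula of \cite{BDM24} in these terms.

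\begin{proposition}\label{prop:risk}
Suppose that Assumptions~\ref{h1} and \ref{h2} hold, and that $\widetilde S_p$ is diagonal with an arbitrary value $\tilde s_j>0$ on group $j$. If $n/p\to t\in(0,1)$, then $\hat r_0(X_n)$ converges almost surely to
\begin{equation}\label{eq:risk}
r(t)=\sigma^2+\alpha^2\sum_j\tilde s_jf_{0j}+\sigma^2\sum_{i,k=1}^Kg_iG_{ik}x_k,\qquad g_i=\sum_j\frac{\tilde s_jf_{0j}f_{ij}}{\rho_j}.
\end{equation}
If Assumption~\ref{h3} also holds, then
\begin{equation}\label{eq:riskW}
r(t)=\alpha^2\sum_j\tilde s_jf_{0j}+\sigma^2tW(t)\qquad\text{and}\qquad\sigma^2tW(t)\leq r(t)\leq(\alpha^2+\sigma^2)\,tW(t).
\end{equation}
\end{proposition}

One may think of $f_{ij}$ as the share of the dimensions of group $j$ that is used to interpolate class $i$, and of $f_{0j}$ as the unused share. The network is nearly disconnected when a set $A$ of classes exactly fills a set $B$ of groups, which requires $t\approx\rho(B)/\pi(A)$. A single class fills the groups one after the other. Several classes can also evict one another, so that the successive pairs $(A,B)$ need not be nested. This is the source of the large number of peaks.

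\subsection{An upper bound on the number of peaks}

From now on, we write
$$
m=\min(K,M),\qquad m'=\max(K,M),\qquad N=\binom{K+M-1}{K}.
$$

\begin{theorem}\label{th:upper}
For every $K\times M$ profile and all test variances $\tilde s_j>0$, the function \eqref{eq:risk} has at most $3(m+1)N$ strict local maxima in $(0,1)$. In particular, $P(K,M)\leq3(m+1)N$.
\end{theorem}

\subsection{Variance profiles with many peaks}

A local maximum may be too shallow to matter, so we prove the lower bounds for a stronger notion.

\begin{definition}
Let $L>1$. A positive function $\phi$ on $(0,t_{\max})$ has \emph{$\nu$ peaks of depth $L$} if there are $\nu$ disjoint intervals $[a,b]\subset(0,t_{\max})$ with $b<2a$, each containing a point $t$ such that
$$
\phi(t)>L\max\big(\phi(a),\phi(b)\big).
$$
We denote by $P_\infty(K,M)$ the supremum of the integers $\nu$ such that, for every $L>1$, some $K\times M$ profile has a risk $r$ with $\nu$ peaks of depth $L$.
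\end{definition}

Since $r$ is analytic, each of these intervals contains a strict local maximum, and thus $P_\infty\leq P$. Both quantities are nondecreasing in $K$ and $M$, because a class or a group can be split without changing the model. The definition involves finitely many strict inequalities. By Proposition~\ref{prop:risk}, they also hold for the random risk $\hat r_0(X_n)$ when the dimensions are large.

\begin{theorem}\label{th:lower}
Under Assumptions~\ref{h1} to \ref{h3}, the following bounds hold for all integers $q\geq1$.
\begin{itemize}
\item[(a)] For $K\geq1$, one has $P_\infty\big(K,\,1+q\binom{K+1}{2}\big)\geq q^K$.
\item[(b)] For $M\geq2$, one has $P_\infty\big(M+1+q\binom M2,\,M\big)\geq q^{M-1}$.
\item[(c)] For $K\geq3$, one has $P_\infty(K,K)\geq2^{K-2}$.
\item[(d)] For $K,M\geq4$, one has $P_\infty(K,M)\geq(2m'/m)^{\lfloor m/2\rfloor-1}$.
\end{itemize}
\end{theorem}

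The mechanism behind (a) is that one additional class can make the risk curve of any profile repeat itself $q$ times, at the price of a number of new groups that is linear in $q$. Combining the two theorems answers our question.

\begin{corollary}\label{cor:main}
Both $P$ and $P_\infty$ have order $M^K$ when $K$ is fixed and $M\to\infty$, and order $K^{M-1}$ when $M\geq2$ is fixed and $K\to\infty$. For all $K,M\geq4$,
$$
N^{1/13}\leq P_\infty(K,M)\leq P(K,M)\leq3(m+1)N.
$$
\end{corollary}

The choice of the test covariance matters for the lower bounds. For $\widetilde S_p=I_p$, one has $g=H\one$ in \eqref{eq:risk}. The variance term is then $\sigma^2\sum_{k\geq1}x_k$, which increases with $t$ because $\dot y=G\pi$ has positive entries.

\subsection{The role of the range of the variances}

\begin{proposition}\label{prop:tv}
Suppose that Assumptions~\ref{h1} to \ref{h3} hold, and let $\chi$ be the ratio between the largest and the smallest of the variances $s_{ij}$, $i\geq1$. Then, for $0<\delta<1/2$,
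$$
\int_\delta^{1-\delta}\big|(\log r)'(t)\big|\,dt\leq4K^2\log(\chi/\delta^2).
$$
Hence $r$ has at most $2K^2\log(\chi/\delta^2)/\log L$ peaks of depth $L$ within $[\delta,1-\delta]$.
\end{proposition}

The peaks in Theorem~\ref{th:lower}(c) lie close to $t=1/2$. Any profile with that many peaks of depth $2$ in $[1/4,3/4]$ must have $\log\chi$ of order at least $2^K/K^2$.

\section{An explicit example}\label{sec:example}

We write out the profile given by the proof of Theorem~\ref{th:lower}(c). Let $K=k+2$. The classes are labelled $+,-,1,\dots,k$ and the groups are labelled $\circ,\star,1,\dots,k$. Before normalization, the weights are
$$
\pi_\pm=\tfrac12,\qquad\pi_i=\varepsilon^{2i},\qquad\rho_\circ=\rho_\star=1,\qquad\rho_j=\varepsilon^{2j-1},
$$
and the variances are given by the following table, where $1\leq i,j\leq k$.
$$
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|ccc}
&\circ&\star&j\\\hline
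\pm&\Lambda^{\pm1}e^{\omega}&\Lambda^{\pm1}e^{-\omega}&\Lambda^{\pm1}\\
i&e^{\omega2^{-i}}&e^{-\omega(1-2^{-i})}&e^{-\omega(2^{-j}-2^{-i})_+}\text{ if }j\neq i,\quad e^{-\omega}\text{ if }j=i
\end{array}
$$
Take $\varepsilon$ small, then $\omega$ large, and then $\Lambda$ large. For \emph{every} subset $S$ of $\{1,\dots,k\}$, the risk has a separate peak, as deep as desired, near
$$
\frac np=\frac{|\pi|}{|\rho|}\cdot\frac{1+\sum_{j\in S}\varepsilon^{2j-1}}{1+\sum_{i\notin S}\varepsilon^{2i}}.
$$
At this ratio, the classes $\pm$ and the classes outside $S$ exactly fill the group $\circ$ and the groups in $S$.

\section{Conclusion}\label{sec:conc}

The number of descents allowed by a block variance profile is not additive in its classes and groups. When either $K$ or $M$ is bounded, it has the order of $\binom{K+M-1}{K}$, and for $K=M$ it is exponential. These are worst-case statements, obtained with very unequal variances and block sizes. We have not determined the exponential growth rate of $P(K,K)$, which lies between $2$ and $4$. It would also be interesting to know the maximal number of peaks when all blocks have the same size, and the typical number for a random profile.

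\appendix
\section*{Appendix}
\setcounter{section}{1}
\setcounter{subsection}{0}
\setcounter{equation}{0}
\setcounter{lemma}{0}

\subsection{Proofs of Lemma~\ref{lem:basic} and Proposition~\ref{prop:risk}}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
At any point $y$, differentiation gives $\partial_i\Phi=\sum_jf_{ij}$ and
$$
\xi^\top H\xi=\sum_j\Big[\sum_if_{ij}\xi_i^2-\frac1{\rho_j}\Big(\sum_if_{ij}\xi_i\Big)^2\Big].
$$
This is \eqref{eq:energy}, and it shows that $H$ is positive definite. Let $a_0,\dots,a_K>0$ be the row margins in \eqref{eq:margins}. For some constant $C$,
$$
\Phi(y)-t\langle\pi,y\rangle\geq\sum_{i=0}^Ka_i\Big(\max_{0\leq k\leq K}y_k-y_i\Big)-C.
$$
The left-hand side is thus coercive and strictly convex, so it has a unique critical point. Analyticity follows from the implicit function theorem.

Finally, $H$ is the Laplacian of the complete graph on $\{0,\dots,K\}$ with weights $w_{ik}=\sum_jf_{ij}f_{kj}/\rho_j$, with row and column $0$ removed. By the all minors matrix-tree theorem \cite{Cha82}, $\det H$ and the entries of the adjugate of $H$ are nonzero homogeneous polynomials in the $w_{ik}$ with nonnegative coefficients, of degrees $K$ and $K-1$ respectively. In particular $G_{ik}>0$.
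\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:risk}]
Let $\widehat\Sigma_n=X_n^\top X_n/n$. By \cite[Lemma 3.1]{BDM24},
$$
\hat r_\lambda=\sigma^2+\frac{\alpha^2}p\Tr\big[\widetilde S_p\lambda^2(\widehat\Sigma_n+\lambda)^{-2}\big]+\frac{\sigma^2}n\Tr\big[\widetilde S_p\widehat\Sigma_n(\widehat\Sigma_n+\lambda)^{-2}\big].
$$
The variances are bounded above and below, all moments are finite, and $n/p\to t<1$. Under these conditions, \cite[Theorem 2.9 (i), (iii), (v)]{AEK17} shows that the smallest eigenvalue of $X_nX_n^\top/n$ exceeds a positive constant with probability at least $1-n^{-2}$ for large $n$. Hence, almost surely, for all large $n$ and all $\lambda>0$,
\begin{equation}\label{eq:lip}
|\hat r_\lambda-\hat r_0|\leq C\lambda.
\end{equation}

For fixed $\lambda>0$, \cite[Theorem 3.2]{BDM24} states that $\hat r_\lambda-r_\lambda\to0$ almost surely, where
$$
r_\lambda=\sigma^2+\frac{\lambda^2\alpha^2}p\Tr[\widetilde S_pT'(-\lambda)]+\frac{\sigma^2}n\Tr\big[\widetilde S_p\big(T(-\lambda)-\lambda T'(-\lambda)\big)\big].
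$$
Here $T$ and $\widetilde T$ are the diagonal matrices solving the Dyson system of \cite{HLN07}. By uniqueness, their entries are constant on groups and on classes respectively. At $-\lambda$ these entries are positive and satisfy
$$
\frac1{T_j}=\lambda\Big(1+\sum_i\pi_is_{ij}\widetilde T_i\Big),\qquad\frac1{\widetilde T_i}=\lambda\Big(1+\frac1t\sum_j\rho_js_{ij}T_j\Big),
$$
where, for the moment, $t,\pi,\rho$ denote the proportions at size $n$. Put $x_i=e^{y_i}=\pi_i\widetilde T_i$ and $b_j=\lambda T_j=(1+\sum_{i\geq1}s_{ij}x_i)^{-1}$. The system and the risk become
\begin{equation}\label{eq:ridge}
\nabla\Phi(y)+\lambda tx=t\pi,\qquad r_\lambda=\sigma^2+\sum_j\rho_j\tilde s_j\Big[\alpha^2(b_j-\lambda\partial_\lambda b_j)+\frac{\sigma^2}t\partial_\lambda b_j\Big].
\end{equation}
By strict convexity, the first equation has at most one solution for $\lambda\geq0$. By the implicit function theorem, this solution is analytic in $(\lambda,t,\pi,\rho)$ near $\lambda=0$. At $\lambda=0$ one finds $\partial_\lambda y=-tGx$, and hence
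$$
\rho_jb_j=f_{0j},\qquad\rho_j\partial_\lambda b_j=t\sum_{i\geq1}\frac{f_{0j}f_{ij}}{\rho_j}(Gx)_i.
$$
Letting $n\to\infty$ and then $\lambda\to0$ along a sequence, and using \eqref{eq:lip}, we obtain \eqref{eq:risk}.

The first equation in \eqref{eq:ridge} also reads $\sum_j\rho_js_{ij}b_j=t\pi_i/x_i-\lambda t$. We differentiate it at $\lambda=0$, multiply by $\pi_i/t$ and sum over $i$. Under Assumption~\ref{h3}, this gives $g^\top Gx=tW-1$. In particular $tW\geq1$. Since $0\leq\sum_j\tilde s_jf_{0j}\leq\sum_j\tilde s_j\rho_j=1$, we obtain \eqref{eq:riskW}.
\end{proof}

\subsection{Proofs of the upper bounds}

A dot denotes the derivative in $t$. Differentiating \eqref{eq:dyson} gives
\begin{equation}\label{eq:flow}
\dot y=G\pi,\qquad\dot f_{ij}=f_{ij}\Big(\dot y_i-\sum_{k=0}^K\frac{f_{kj}}{\rho_j}\dot y_k\Big),\qquad\dot y_0=0.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
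We use B\'ezout's inequality \cite[Theorem 1]{Hei83}: if the degree of a complex affine variety is defined as the sum of the degrees of its irreducible components, then $\deg(V\cap V')\leq\deg V\deg V'$.

\emph{Step 1: the matrices $f(t)$ lie on an irreducible curve of degree at most $N$.} Let $V$ be the set of complex $(K+1)\times M$ matrices $f$ such that $(f_{ij}/s_{ij})$ has rank at most one. Up to a linear isomorphism, it is the cone over the Segre variety $\mathbb P^K\times\mathbb P^{M-1}$, whose degree is $N$. We regard $t=\sum_{i\geq1}\sum_jf_{ij}$ as a linear form in $f$. Then \eqref{eq:margins} defines an affine subspace $E$, and $\deg(V\cap E)\leq N$.

Near a point $f(t)$ with $0<t<1$, the elements of $V$ with column sums $\rho$ are parametrized by $y\in\mathbb C^K$. Since $H$ is invertible, $V\cap E$ is locally a smooth complex curve parametrized by $t$. So $f(t)$ lies on exactly one irreducible component of $V\cap E$, and this component is a curve. By connectedness of $(0,1)$, it does not depend on $t$. The map $t\mapsto f(t)$ is injective. Therefore, for any polynomial $Q$ of degree at most $d$, the function $Q(f(t))$ either vanishes identically or has at most $dN$ zeros in $(0,1)$.

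\emph{Step 2: the degree of $\dot r$.} Let $F=(f_{ij})_{i\geq1}$, $D_\pi=\diag(\pi)$ and $D_\rho=\diag(\rho)$. Then $H=tD_\pi-FD_\rho^{-1}F^\top$. The $M\times M$ matrix $J=tD_\rho-F^\top D_\pi^{-1}F$ is invertible because $H$ is, and Woodbury's identity gives
$$
G=t^{-1}\big(D_\pi^{-1}+D_\pi^{-1}FJ^{-1}F^\top D_\pi^{-1}\big).
$$
The entries of $H$ and $J$ have degree at most two in $f$. Let $\Delta=\det H$ if $K\leq M$, and $\Delta=t\det J$ otherwise. In both cases $\Delta$ does not vanish for $0<t<1$, it has degree at most $2m+1$, and the entries of $\Delta G$ are polynomials of degree at most $2m$.

In \eqref{eq:risk}, the vector $g$ is quadratic in $f$ and $x_k=f_{k1}/(s_{k1}f_{01})$. Hence $r=Q_1/Q_2$, where $Q_2=f_{01}\Delta$ has degree at most $2m+2$ and $Q_1$ has degree at most $2m+3$. By \eqref{eq:flow}, each $\Delta\dot f_{ij}$ is a polynomial of degree at most $2m+2$. It follows that
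$$
\Delta Q_2^2\,\dot r=\sum_{i,j}\Big(Q_2\frac{\partial Q_1}{\partial f_{ij}}-Q_1\frac{\partial Q_2}{\partial f_{ij}}\Big)\Delta\dot f_{ij}
$$
is a polynomial in $f$ of degree at most $6m+6$.

If $r$ is constant, it has no strict local maximum. Otherwise it has at most $(6m+6)N$ critical points by Step 1. Since $\nu$ strict local maxima give at least $2\nu-1$ critical points, we get $\nu\leq3(m+1)N$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tv}]
Let $v=\max_i\dot y_i$. All the $\dot y_i$ lie in $[0,v]$, so \eqref{eq:flow} gives $|\dot f_{ij}|\leq vf_{ij}$. Hence a nonzero homogeneous polynomial of degree $d$ in $f$ with nonnegative coefficients has a logarithmic derivative bounded by $dv$ in absolute value. This gives the bound $v$ for $t$ and for $\sum_j\tilde s_jf_{0j}$. By the last paragraph of the proof of Lemma~\ref{lem:basic}, it gives the bound $(4K-2)v$ for $G_{ik}$. The logarithmic derivative of $x_k/x_i$ is also bounded by $v$. Therefore \eqref{eq:riskW} yields
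$$
|(\log r)'|\leq4Kv\leq4K\sum_i\dot y_i.
$$
Moreover $x_i=t\pi_i/\sum_js_{ij}f_{0j}$ and $\sum_jf_{0j}=1-t$, so that $x_i(1-\delta)/x_i(\delta)\leq\chi/\delta^2$. Integrating gives the first claim. Each peak of depth $L$ contributes at least $2\log L$ to the integral, which gives the second.
\end{proof}

\subsection{Three operations on arrays}

Define $P_R(K,M)$ and $P_W(K,M)$ in the same way as $P_\infty(K,M)$, with arrays in place of profiles, and with $R$ or $W$ in place of $r$. Hats denote quantities attached to a newly constructed array. We use three elementary facts.
\begin{itemize}
\item[-] Because $b<2a$, multiplying a function by $t$ or by $1/t$ divides the depth of its peaks by at most $2$.
\item[-] Having $\nu$ peaks of depth $L$ passes from a pointwise limit to the approximating functions, from some rank on.
\item[-] Suppose that $\Psi_\omega\to\Psi$ in $C^2$ on compact sets, that $\nabla\Psi(z)=a$ and that $\nabla^2\Psi(z)$ is invertible. By the inverse function theorem, there are points $z_\omega\to z$ with $\nabla\Psi_\omega(z_\omega)=a$ and $\nabla^2\Psi_\omega(z_\omega)\to\nabla^2\Psi(z)$. We refer to this as \emph{stability}.
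\end{itemize}
Note also that if \eqref{eq:dyson} has a solution for some $t$, then $0<t<t_{\max}$, by \eqref{eq:margins}.

The first operation makes the resistance $R$ visible in the risk.

\begin{lemma}[Splitting]\label{lem:split}
One has $P_\infty(K,M)\geq P_W(K,M)$ and $P_W(K+1,M)\geq P_R(K,M)$.
\end{lemma}

\begin{proof}
An array is turned into a profile in three steps. Dividing column $j$ by $s_{0j}$ changes $\Phi$ by a constant. Replacing $(\pi,\rho,t)$ by $(\pi/|\pi|,\rho/|\rho|,t/t_{\max})$ preserves $x$ and multiplies $W$ by a constant. Multiplying all the rows $i\geq1$ by a common factor preserves $f$ and $W$, and it allows us to set the average variance to one. By \eqref{eq:riskW}, peaks of $W$ of depth $2L(1+\alpha^2/\sigma^2)$ then give peaks of $r$ of depth $L$. This proves the first inequality.

For the second one, replace class $1$ by two classes $+$ and $-$, with weights $\pi_1/2$ and entries $\Lambda^{\pm1}s_{1j}$. Let $a\mapsto y(a)$ be the local inverse of $\nabla\Phi$, whose Jacobian is $G$. With $a_1=a_++a_-$, the local inverse of $\nabla\hat\Phi$ is
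$$
\hat y_\pm=y_1(a)+\log(a_\pm/a_1)\mp\log\Lambda,\qquad\hat y_i=y_i(a)\quad(i\geq2).
$$
So $\hat G$ does not depend on $\Lambda$, and $\hat G_{+-}=R-1/(t\pi_1)$. As $\Lambda\to\infty$, one has $\hat x_-/\hat x_+=\Lambda^2$, while all the other ratios are $O(\Lambda)$. Hence
$$
\Lambda^{-2}\hat W(t)\longrightarrow\frac{\pi_1}{4t}\big(t\pi_1R(t)-1\big).
$$
We have $t\pi_1R>1$, because $R\geq1/H_{11}$ and $H_{11}<t\pi_1$. Subtracting $1$ from a function larger than $1$ does not reduce the depth of its peaks. Thus, if $R$ has $\nu$ peaks of depth $4L$, then $\hat W$ has $\nu$ peaks of depth $L$ for large $\Lambda$.
\end{proof}

The second operation repeats a whole curve $q$ times. A new class takes over the role of row $0$. It is pushed out of the old groups by the old classes, and it takes these groups back before the next repetition.

\begin{lemma}[Replication]\label{lem:rep}
For $\bullet\in\{R,W\}$ and $q\geq1$, one has $P_\bullet\big(K+1,M+(K+1)q\big)\geq q\,P_\bullet(K,M)$.
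\end{lemma}

\begin{proof}
Start from a $K\times M$ array, and let $\eta,\omega>0$. Keep the classes $1,\dots,K$ with their weights, and add a class $\ast$ of weight $q/(q+1)$. All the entries of the new row $0$ are equal to $1$. The groups are as follows.
\begin{itemize}
\item[-] Each old group $j$ has weight $\eta\rho_j$, entry $s_{ij}$ in class $i\in\{1,\dots,K\}$, and entry $s_{0j}$ in class $\ast$.
\item[-] For $1\leq i\leq K$ and $1\leq l\leq q$, a new group has weight $\pi_i$ and entry $e^{-(2l-1)\omega}$ in class $i$.
\item[-] For $1\leq l\leq q$, a new group has weight $1$ and entry $e^{-2l\omega}$ in class $\ast$.
\end{itemize}
All the remaining entries are equal to $e^{-\omega^2}$.

Fix $l\in\{1,\dots,q\}$, and write $\hat y=2l\omega\one+(z,z_\ast)$ with $z\in\RR^K$. As $\omega\to\infty$, the function $\hat\Phi(\hat y)$, minus a constant depending on $\omega$, converges in $C^2$ on compact sets to
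$$
\Psi(z,z_\ast)=\eta\Phi(z-z_\ast\one)+\eta|\rho|z_\ast+l\langle\pi,z\rangle+(l-1)z_\ast+\log(1+e^{z_\ast}).
$$
The first two terms come from the old groups. The third comes from the first $l$ new groups of each old class, and the last two come from the first $l$ new groups of class $\ast$. The other groups contribute zero in the limit.

Fix $\tau\in(0,t_{\max})$ and take $t=l+\eta\tau$. The equation $\nabla\Psi=t\hat\pi$ is equivalent to
$$
z-z_\ast\one=y(\tau),\qquad\mu:=\frac{e^{z_\ast}}{1+e^{z_\ast}}=1-\frac l{q+1}+\eta\Big(\frac{q\tau}{q+1}+\tau|\pi|-|\rho|\Big).
$$
It has a solution for small $\eta$, and $\mu$ stays away from $0$ and $1$ as $\eta\to0$. At this solution, the Hessian of $\Psi$ is the quadratic form
$$
\eta\,(\xi-\xi_\ast\one)^\top H(\tau)(\xi-\xi_\ast\one)+\mu(1-\mu)\xi_\ast^2.
$$
Its inverse has entries $\eta^{-1}G_{ik}(\tau)+1/(\mu(1-\mu))$, with the convention that $G_{ik}=0$ if $i$ or $k$ equals $\ast$. By stability, these are the limits of $\hat G_{ik}(t)$ as $\omega\to\infty$. The ratios $\hat x_k/\hat x_i$ converge to $x_k(\tau)/x_i(\tau)$, with the convention that $x_\ast=1$. Consequently
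$$
\lim_{\eta\to0}\lim_{\omega\to\infty}\eta\hat R(l+\eta\tau)=R(\tau),\qquad\lim_{\eta\to0}\lim_{\omega\to\infty}\eta\hat W(l+\eta\tau)=W(\tau).
$$
We apply this to all $l$ and to the finitely many values of $\tau$ that witness $\nu$ peaks of depth $L$. For small $\eta$, the $q\nu$ intervals $[l+\eta a,l+\eta b]$ are disjoint and the ratio of their endpoints is less than $2$. Taking $\eta$ small and then $\omega$ large gives $q\nu$ peaks of depth $L$.
\end{proof}

The third operation exchanges classes and groups.

\begin{lemma}[Transposition]\label{lem:transp}
One has $P_R(K+M,K+1)\geq P_R(K,M)$.
\end{lemma}

\begin{proof}
Start from a $K\times M$ array, and let $0<\eta<1/|\rho|$ and $\epsilon>0$. The new groups are indexed by $i\in\{0,\dots,K\}$, with weight $1$ for $i=0$ and $\pi_i$ otherwise. The new rows are of two kinds.
\begin{itemize}
\item[-] For $1\leq j\leq M$, class $j$ has weight $\eta\rho_j$ and entry $s_{ij}$ in group $i$.
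\item[-] For $0\leq i\leq K$, row $i'$ has entry $1$ in group $i$ and entry $\epsilon$ in the other groups. For $i\geq1$, it is a class of weight $\pi_i$.
\end{itemize}
Rows $0'$ and $1'$ play the roles of rows $0$ and $1$ in the new array.

Fix $\tau\in(0,t_{\max})$, put $t=1/(1+\eta\tau)$, and first take $\epsilon=0$. Define
$$
\hat f_{ji}=t\eta f_{ij}(\tau),\qquad\hat f_{i'i}=t\pi_i\quad(i\geq1),\qquad\hat f_{0'0}=1-t\eta\sum_jf_{0j}(\tau)>0,
$$
and let the other entries be zero. This matrix is a scaling of $\hat s$, because $f(\tau)$ is a scaling of $s$ and each row $i'$ has a single nonzero entry. It has the required margins, because $t\eta\tau\pi_i+t\pi_i=\pi_i$. It therefore gives a solution of \eqref{eq:dyson} for the new data. Formula \eqref{eq:energy} remains valid, and the Hessian is positive definite since the support of $\hat f$ is connected.

The new network is the old one, with conductances multiplied by $t\eta$ and with a pendant edge attached to each old row. Adding resistances in series, we get
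$$
\hat R(t)=\frac1{t\pi_1}+\frac{R(\tau)}{t\eta}+\frac1{\hat f_{0'0}}.
$$
By stability, this is also the limit of $\hat R(t)$ as $\epsilon\to0$. Hence
$$
\lim_{\eta\to0}\lim_{\epsilon\to0}\eta\hat R\big(1/(1+\eta\tau)\big)=R(\tau).
$$
The map $\tau\mapsto1/(1+\eta\tau)$ is monotone with values close to $1$, and we conclude as in Lemma~\ref{lem:rep}.
\end{proof}

\subsection{From transportation problems to peaks}

Fix weights $\pi,\rho$ and a real cost matrix $(c_{ij})_{0\leq i\leq K,\,1\leq j\leq M}$. A \emph{cut} is a pair $(A,B)$ with $1\in A\subset\{1,\dots,K\}$ and $B\subset\{1,\dots,M\}$. A pair $(i,j)$ \emph{crosses} the cut if exactly one of the conditions $i\in A$ and $j\in B$ holds. We say that $t\in(0,t_{\max})$ is a \emph{bottleneck} if there are a cut, real numbers $u_0,\dots,u_K,v_1,\dots,v_M$ and a nonnegative matrix $h$ such that:
\begin{itemize}
\item[(B1)] $u_i-v_j\leq c_{ij}$ for all pairs, with strict inequality for the crossing pairs;
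\item[(B2)] $h$ has the margins \eqref{eq:margins} and is supported on the \emph{tight} pairs, those with $u_i-v_j=c_{ij}$.
\end{itemize}

\begin{lemma}\label{lem:bottle}
If $(\pi,\rho,c)$ has $\nu$ distinct bottlenecks, then $P_R(K,M)\geq\nu$.
\end{lemma}

\begin{proof}
Take $s_{ij}=e^{-\omega c_{ij}}$, and let $t$ be a bottleneck. The quantity $\log(f_{ij}/s_{ij})$ is the sum of a row term and a column term. Hence $f$ minimizes the convex function $\sum f_{ij}\log(f_{ij}/s_{ij})$ among the nonnegative matrices with margins \eqref{eq:margins}. Comparing $f$ with $h$ gives
$$
\omega\sum_{i,j}(c_{ij}-u_i+v_j)f_{ij}=\omega\sum_{i,j}c_{ij}(f_{ij}-h_{ij})\leq\sum_{i,j}(h_{ij}\log h_{ij}-f_{ij}\log f_{ij})\leq C,
$$
where $C$ does not depend on $\omega$. So $f_{ij}\to0$ on the crossing pairs as $\omega\to\infty$. Taking $\xi=\one_A$ and $\zeta=\one_B$ in \eqref{eq:energy} shows that $R(t)\to\infty$.

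Now let $t$ be arbitrary, and let $d(t)$ be the minimum of $|t\pi(A)-\rho(B)|$ over all cuts. Consider any $(\xi,\zeta)$ with $\xi_0=0$ and $\xi_1=1$. Its $K+M+1$ coordinates avoid some open subinterval of $[0,1]$ of length $1/(K+M)$, and the coordinates above this subinterval define a cut $(A,B)$. By \eqref{eq:margins}, the total mass of $f$ on the crossing pairs is at least $|t\pi(A)-\rho(B)|$. So \eqref{eq:energy} gives
$$
1/R(t)\geq d(t)/(K+M)^2\qquad\text{for every }\omega.
$$
The function $d$ has finitely many zeros. We surround the bottlenecks by short disjoint intervals whose endpoints are not zeros of $d$, and we let $\omega\to\infty$.
\end{proof}

To produce many bottlenecks, we encode a computation in the costs. A \emph{circuit} is a finite sequence of functions of $\theta\in\RR$ which starts with the two inputs $0$ and $\theta$. Each later term, called a \emph{gate}, is either a minimum or a maximum of earlier terms shifted by constants. Gates are continuous and piecewise affine, with slopes $0$ and $1$. At a point where all gates are differentiable, the \emph{pattern} is the set of gates with slope $1$.

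\begin{lemma}\label{lem:circuit}
If a circuit with $k$ minimum gates and $k'$ maximum gates has $\nu$ distinct patterns, then $P_\infty(k+2,k'+2)\geq\nu$.
\end{lemma}

\begin{proof}
By Lemmas~\ref{lem:split} and \ref{lem:bottle}, it suffices to find $\nu$ bottlenecks with $k+1$ classes and $k'+2$ groups. Choose points $\theta_1,\dots,\theta_\nu$ with distinct patterns, and a bounded open interval $I$ containing them.

\emph{Costs.} The rows correspond to the functions $u_0=0$, $u_1=\theta$ and to the minimum gates. The columns correspond to $v_1=\theta$, $v_2=0$ and to the maximum gates. By expanding nested minima, we write each minimum gate as $u_i=\min_j(v_j+c_{ij})$, over a nonempty set of earlier columns. In the same way, each maximum gate is $v_j=\max_i(u_i-c_{ij})$, over a nonempty set of earlier rows. A pair $(i,j)$ receives at most one cost in this way, from the later of its two members. Set $c_{11}=c_{02}=0$, and choose the remaining costs so large that $u_i-v_j\leq c_{ij}$ holds on $I$ for all pairs.

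Fix $\theta\in\{\theta_1,\dots,\theta_\nu\}$, and let $A$ and $B$ be the sets of rows and columns with slope $1$ at $\theta$. They form a cut. If $(i,j)$ is tight at $\theta$, then $u_i-v_j$ has a local maximum there, so that $u_i$ and $v_j$ have the same slope. Thus no crossing pair is tight, which is (B1).

\emph{Weights.} Set $\pi_1=\rho_1=\rho_2=1$, and give the weight $\varepsilon^l$ to the $l$-th gate, where $\varepsilon>0$ is small. Put
$$
t=\rho(B)/\pi(A)=1+O(\varepsilon)<t_{\max}=2+O(\varepsilon).
$$
Each gate has a \emph{parent}, namely an earlier row or column that attains its maximum or minimum at $\theta$. A gate and its parent form a tight pair. We go through the gates from the last to the first. On the pair formed by a gate and its parent, we put the mass that completes the margin of this gate. For the $l$-th gate, the margin is $\varepsilon^l$ or $t\varepsilon^l$, and the mass already placed by later gates is $O(\varepsilon^{l+1})$. So the new mass is $\varepsilon^l(1+O(\varepsilon))>0$. We then complete columns $1$ and $2$ by masses $1+O(\varepsilon)$ on the tight pairs $(1,1)$ and $(0,2)$.

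The resulting matrix $h$ has the correct margins, except possibly in rows $0$ and $1$. It has no mass on crossing pairs, so the rows of $A$ have total mass $\rho(B)=t\pi(A)$. Hence the margin of row $1$ is correct, and then so is that of row $0$. This is (B2).

\emph{The bottlenecks are distinct.} For two different patterns, with cuts $(A,B)$ and $(A',B')$,
$$
\rho(B)\pi(A')-\rho(B')\pi(A)=\big(\rho(B)-\rho(B')\big)\pi(A')+\rho(B')\big(\pi(A')-\pi(A)\big)=\pm\varepsilon^l+O(\varepsilon^{l+1}),
$$
where $l$ is the first gate at which the patterns differ. This is nonzero for small $\varepsilon$.
\end{proof}

\subsection{Proofs of the lower bounds}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
(a) Take one class and $q+1$ groups, all of weight $1$, with costs $c_{0j}=0$ and $c_{1j}=j$. For $l\in\{1,\dots,q\}$, set $u_0=0$, $u_1=l+\frac12$ and $v_j=(u_1-j)_+$. The tight pairs are $(1,j)$ for $j\leq l$ and $(0,j)$ for $j>l$. Putting a unit mass on each of them shows that $t=l$ is a bottleneck, with $B=\{1,\dots,l\}$. Here $W=R$, so the proof of Lemma~\ref{lem:bottle} gives $P_\bullet(1,q+1)\geq q$ for $\bullet\in\{R,W\}$. Applying Lemma~\ref{lem:rep} $K-1$ times yields
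\begin{equation}\label{eq:qK}
P_\bullet\big(K,\,1+q(1+2+\dots+K)\big)\geq q^K,\qquad\bullet\in\{R,W\}.
\end{equation}
The case $\bullet=W$ and Lemma~\ref{lem:split} prove (a).

(b) We use \eqref{eq:qK} with $\bullet=R$ and $M-1$ classes. Lemma~\ref{lem:transp} gives $P_R\big(M+q\binom M2,M\big)\geq q^{M-1}$, and we conclude by Lemma~\ref{lem:split}.

(c) Let $k=K-2$. Starting from $a_0=\theta$ and $b_0=0$, define for $1\leq l\leq k$
$$
a_l=\max(a_{l-1},b_{l-1}),\qquad b_l=\min(a_{l-1},b_{l-1})+2^{-l}.
$$
The difference $d_l=a_l-b_l$ satisfies $d_l=|d_{l-1}|-2^{-l}$. This map sends each half of $(-2^{1-l},2^{1-l})$ affinely onto $(-2^{-l},2^{-l})$. So each of the $2^k$ sign sequences of $(d_0,\dots,d_{k-1})$ occurs on an open subinterval of $(-1,1)$. There, each $d_l$ has slope $\pm1$, so that $a_l$ and $b_l$ have different slopes. Hence $a_{l+1}$ has the same slope as $a_l$ if and only if $d_l>0$, and the pattern determines the sign sequence. Lemma~\ref{lem:circuit} then applies with $\nu=2^k$.

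(d) Let $q\geq2$ and $w>0$. Suppose that $a$ and $b$ are terms of a circuit, and consider an interval of values of $\theta$ that $d=a-b$ maps onto $(0,qw)$ with slope $\pm1$. Add the $q-1$ gates $v_l=\max(b,a-lw)$ for $1\leq l<q$, and write $v_0=a$ and $v_q=b$. On this interval, $v_l=b+(d-lw)_+$ for $0\leq l\leq q$.

Let $\varphi$ be the continuous function on $[0,qw]$ with $\varphi(0)=0$ and slopes $1,0,1,0,\dots$ on consecutive intervals of length $w$. Let $\psi(d)=d-\varphi(d)$, and add the two gates
$$
a'=\min_{0\leq l\leq q}\big(v_l+\varphi(lw)\big),\qquad b'=\min_{0\leq l\leq q}\big(v_l+\psi(lw)\big).
$$
Since $\varphi$ is nondecreasing and $1$-Lipschitz, $\varphi(d)\leq\varphi(lw)+(d-lw)_+$ for all $l$. Equality holds at one of the two multiples of $w$ adjacent to $d$. Hence $a'=b+\varphi(d)$, and likewise $b'=b+\psi(d)$. So $a'-b'=\varphi(d)-\psi(d)$ maps each of the $q$ ranges $(l-1)w<d<lw$ onto $(0,w)$ with slope $\pm1$. The pattern identifies the range, because for $1\leq l<q$ the gate $v_l$ has the slope of $a$ if and only if $d>lw$.

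We start from $(a,b)=(\theta,0)$ on $(0,1)$ and repeat this step $\ell$ times, with $w=q^{-1},\dots,q^{-\ell}$. The resulting circuit has $2\ell$ minimum gates, $\ell(q-1)$ maximum gates and at least $q^\ell$ patterns. Replacing every term $\phi(\theta)$ by $-\phi(-\theta)$ exchanges the two kinds of gates and preserves the number of patterns. By Lemma~\ref{lem:circuit} and monotonicity, $P_\infty(K,M)\geq q^\ell$ whenever $2\ell+2\leq m$ and $\ell(q-1)+2\leq m'$. It remains to take $\ell=\lfloor m/2\rfloor-1$ and
$$
q=1+\Big\lfloor\frac{m'-2}{\ell}\Big\rfloor\geq\frac{2(m'-2)}{m-2}\geq\frac{2m'}m.
$$
This proves (d).
\end{proof}

The table of Section~\ref{sec:example} comes from the circuit in (c), with $I=(-1,1)$ and all the remaining costs equal to $1$. The first column is divided by its entry in row $0$, and class $1$ is split as in Lemma~\ref{lem:split}.

\begin{proof}[Proof of Corollary~\ref{cor:main}]
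The upper bounds follow from Theorem~\ref{th:upper}. For fixed $K$ or fixed $M$, the lower bounds follow from Theorem~\ref{th:lower}(a) or (b) and monotonicity, with the largest admissible $q$. Finally, let $m\geq4$ and $u=2m'/m\geq2$. Then $N\leq\binom{m+m'}m\leq(eu)^m\leq u^{5m/2}$ and $\lfloor m/2\rfloor-1\geq m/5$. So Theorem~\ref{th:lower}(d) gives $P_\infty(K,M)\geq u^{m/5}\geq N^{1/13}$.
\end{proof}

\end{document}
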